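# Limits of Replanning in Model Predictive Control with Trim Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a predictive controller to plans with $S$ trim primitives causes a loss of optimality. Since every new plan may again use $S$ trims, the closed loop can recover part of this loss. We determine how much. We consider analytic control-affine systems with quadratic control cost, free final time and optimized switching times, without constraints on states or control values. For regular initial states and $S\to\infty$, no sampling rule recovers more than three quarters of the open-loop loss. The bound is attained by replanning after three quarters of the first trim, whereas sampling periods of order $o(1/S)$ asymptotically recover nothing. For the mobile robot near its set point, we prove the latter statement for each fixed $S\ge3$. In particular, for parallel parking with a fixed horizon, the energy of the closed loop exceeds that of unrestricted predictive control by the factor $\frac S\pi\tan\frac\pi S$, as first the displacement and then the sampling period tend to zero.

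## 1 Introduction

Model Predictive Control (MPC) applies the initial part of an optimal plan and then plans again. To keep the underlying Optimal Control Problem (OCP) small, plans are drawn from a class with few parameters. The closed-loop control need not belong to this class, so it may perform better than any single plan.

Flaßkamp, Ober-Blöbaum and Worthmann [8] study this effect for a mobile robot. Their plans consist of at most $S$ trim primitives in the sense of [9], with free switching times and a terminal equality constraint. They prove convergence by a Lyapunov inequality, which bounds the closed-loop cost by the cost of the first plan. They also observe that replanning lowers the cost, and they ask how quantization affects closed-loop performance [8, Sections 4.3, 5.1 and 5.3]. We address this question for the restriction to $S$ trims. In the main results, every constant control is available as a trim.

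The open-loop side has been studied before. Bini and Buttazzo [2] proposed the density $|\dot u|^{2/3}$ for the switching times of linear-quadratic problems and proved its asymptotic optimality for first-order systems. Their approach, like our Section 3.3, uses classical ideas from quantization theory, see [11]. Bourdin and Trélat [5, 6] proved a maximum principle and convergence of costates for piecewise constant controls. Bourdin and Dhar [4] added the optimality condition for free switching times.

For the closed loop, move blocking [7] prescribes the switching times, and different control parametrizations are compared numerically in [10]. For MPC without terminal constraints, less frequent replanning is known to improve certain performance guarantees [12]. We are not aware of an earlier lower bound on the closed-loop loss for optimized switching times.

We prove two main results. The first, Theorem 11, holds for a class of nonlinear systems and regular initial states as $S\to\infty$. If each MPC step applies the fraction $\theta\in(0,1]$ of the first trim, the ratio of closed-loop loss to open-loop loss tends to
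$$\kappa(\theta)=1-2\theta+\tfrac43\theta^2=\tfrac14+\tfrac43\big(\theta-\tfrac34\big)^2. \tag{1}$$
This limit does not depend on the system. No sampling rule achieves a limit below $1/4$, and fast sampling gives the limit $1$. The second result, Theorem 14, treats the mobile robot near the origin for each fixed $S\geq3$. There, too, the benefit of the renewed switching budget vanishes under fast sampling.

Section 2 introduces the setting, and Section 3 describes optimal plans with many trims. Section 4 contains the closed-loop results. An auxiliary problem for polygons is treated in the appendix.

## 2 Trim Sequences and Regular Initial States

Let $M=\mathbb R^{n_1}\times(S^1)^{n_2}$ have dimension $n$, and consider
$$\dot x=f(x,u)=f_0(x)+B(x)u,\qquad \ell(x,u)=\tfrac12|u|^2+q(x),\qquad u\in\mathbb R^m .$$
We assume that $f_0,B,q$ are real analytic, that $f_0$ and $B$ are globally Lipschitz, and that $q\ge q_0>0$. After a linear change of the control, this includes the stage cost $c_1\|u\|_R^2+c_3$ of [8] with $c_1,c_3>0$.

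A *process* from $y$ is a solution $(T,u,x)$ with $u\in L^2([0,T],\mathbb R^m)$, $x(0)=y$ and $x(T)=0$. The time $T$ is free, and the cost is $J=\int_0^T\ell\,dt$. A process is an *$S$-plan* if $u$ is a right-continuous step function with at most $S$ maximal intervals of constancy. We call these intervals *pieces*.

Let $V(y)$ and $V_S(y)$ be the infimal costs of processes and of $S$-plans from $y$. The *open-loop loss* is
$$E_S(y)=V_S(y)-V(y).$$

**Example 1 (Mobile robot).** Let $M=\mathbb R^2\times S^1$, $q=1/2$ and
$$f(x,u)=(u_1\cos x_3,\ u_1\sin x_3,\ u_2)^\top .$$
Every constant control generates a trim [8, Section 2]. We have $\ell\ge|u|$, with equality exactly when $|u|=1$, and paths can be traversed at any speed. Hence optimal processes and optimal plans have unit speed. Moreover, $V$ is the sub-Riemannian distance to the origin, and $V_S$ is the least length $\int|u|\,dt$ of a sequence of $S$ trims. A turn–move–turn sequence shows that $V_S<\infty$ for $S\ge3$.

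We say that processes *converge* if their final times converge, their controls converge in $L^2$, and their states converge uniformly. Here, controls and states are extended by zero.

**Lemma 2.** *The infima $V(y)$ and $V_S(y)$ are attained when finite. Suppose $y_j\to y$ and processes from $y_j$ satisfy $\limsup J_j\le V(y)<\infty$. Then a subsequence converges to an optimal process from $y$.*

*Proof.* A bound on $J$ bounds $T$ and the $L^2$ norm $\|u\|$. By Gronwall's lemma and the Arzelà–Ascoli theorem, along a subsequence the final times converge, the states converge uniformly and the controls converge weakly. The limit is a process with $J\le\liminf J_j$. A limit of $S$-plans is an $S$-plan, since we may assume that the switching times converge. This proves existence. In the second assertion, $J_j\to J=V(y)$. Thus the norms of the controls converge, and their convergence is strong. ∎

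Let $\Omega\subset M\setminus\{0\}$ be the largest open set on which $V$ is finite and $C^2$, and put $\mu=-B^\top\nabla V$. The Hamilton–Jacobi–Bellman equation gives
$$\ell(x,u)+\nabla V(x)\cdot f(x,u)=\tfrac12|u-\mu(x)|^2\qquad(x\in\Omega). \tag{2}$$

**Definition 3 (Regularity).** An optimal process $(\bar T,\bar u,\bar x)$ is *regular* if

- (R1) the linearization along it is controllable on every subinterval,
- (R2) $\bar x(t)\in\Omega$ for $0<t<\bar T$,
- (R3) $\bar u$ is not constant.

A state $x^0\ne0$ is *regular* if $V(x^0)<\infty$ and all optimal processes from $x^0$ are regular.

Optimal processes need not be unique. Condition (R3) only excludes a case in which there is no loss.

An *adjoint* along a process is a solution of $\dot p=-f_x(x,u)^\top p+\nabla q(x)$. We write $h=B(x)^\top p$. By (R1) and the multiplier rule, $\bar u=h$ for some adjoint. Thus $\bar u$ is analytic on a neighborhood of $[0,\bar T]$. For a regular process, we define
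$$\rho(t)=|\dot{\bar u}(t)|^{2/3},\qquad A(t)=\int_t^{\bar T}\rho(s)\,ds .$$
The function $\rho$ has finitely many zeros, and every tail of the process is regular.

Suppose that all optimal processes from $x^0$ satisfy (R1). If two of them agree on an initial interval, they coincide, by analyticity and because neither reaches $0$ before its final time. By concatenation, the tail is therefore the only optimal process from $\bar x(t)$ for $t>0$.

**Proposition 4.** *For the mobile robot, every state outside the $x_1$-axis and the $x_3$-axis is regular.*

*Proof.* With $h_3=-p_1\sin x_3+p_2\cos x_3$, the adjoint equation reads
$$\dot h_1=u_2h_3,\qquad \dot h_2=-u_1h_3,\qquad \dot h_3=-u_2h_1 .$$
Recall that $|u|=1$. If $h_1=h_2=0$ on an interval, then $h_3=0$ and hence $p=0$. This proves (R1). If $u=(h_1,h_2)$ is constant, then $h_3=0$ and $u_1u_2=0$, so the initial state lies on one of the two axes. This proves (R3).

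For (R2), we use two facts about complete sub-Riemannian manifolds [1, Theorems 17 and 19]. On a minimizer without abnormal segments, no interior point is conjugate to an endpoint. Further, the squared distance is smooth near any pair of points that are joined by a unique minimizer, if this minimizer is not abnormal and the points are not conjugate along it. Our structure is left-invariant and hence complete. Abnormal segments are excluded by (R1), and uniqueness was shown above. ∎

## 3 Optimal Control with Many Trims

In this section, $(T,u,x)$ is a sequence of processes from states $y_S$ that converges to a regular optimal process $(\bar T,\bar u,\bar x)$. It is indexed by $S\to\infty$, possibly along a subsequence, and we mostly omit the index. Constants $C$ do not depend on $S$.

### 3.1 Comparison of Nearby Processes

**Lemma 5.** *Let $p$ be uniformly bounded adjoints and let $t_S\to t_0<\bar T$. All norms and costs refer to $[t_S,T]$, and $\|v\|_*=\max_t|\int_{t_S}^tv|$. For small $\xi\in\mathbb R^n$ and $v,\zeta\in L^2$, let $\tilde x$ start at $x(t_S)+\xi$ with the control $\tilde u=u+v+\zeta$. Put $r=|\xi|+\|v\|_*+\|\zeta\|$. The following holds uniformly for large $S$.*

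*(i) We have $\|\tilde x-x\|_\infty\le Cr$. If $\tilde x(T)=0$, then*
$$\tilde J=J-p(t_S)\cdot\xi+\tfrac12\|\tilde u-h\|^2-\tfrac12\|u-h\|^2+O\big(r^2+\|v\|_*\|v\|\big). \tag{3}$$

*(ii) Given $\xi$ and $v$, some $\zeta$ with $\|\zeta\|\le C(|\xi|+\|v\|_*)$ yields $\tilde x(T)=0$. Given partitions whose mesh tends to zero, $\zeta$ can be chosen constant on their intervals.*

*Proof.* The difference $z=\tilde x-x$ satisfies
$$\dot z=f(\tilde x,\tilde u)-f(x,\tilde u)+B(x)(v+\zeta).$$
Integrating $B(x)v$ by parts and applying Gronwall's lemma gives $\|z\|_\infty\le Cr$. It follows that $\|\dot z\|_{L^1}\le C(r+\|v\|)$.

Taylor's formula and the adjoint equation give
$$\ell(\tilde x,\tilde u)-\ell(x,u)-\tfrac{d}{dt}(p\cdot z)=\tfrac12|\tilde u-h|^2-\tfrac12|u-h|^2-p\cdot(DB(x)z)(v+\zeta)+O\big(|z|^2(1+|\tilde u|)\big).$$
In the term with $DB$, the part containing $\zeta$ has integral $O(r^2)$. After an integration by parts, the part containing $v$ has integral $O(\|v\|_*(r+\|v\|))$. This proves (3).

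By (R1), there are continuous functions $\psi_1,\dots,\psi_n$, supported in $(t_0,\bar T)$, whose first-order effects on the endpoint of the limit process form a basis. Take $\zeta=\sum c_j\psi_j$. As $S\to\infty$ and $(\xi,v)\to0$, the maps $c\mapsto\tilde x(T)$ converge in $C^1$ near $c=0$ to a local diffeomorphism. By (i), their values at $c=0$ are $O(|\xi|+\|v\|_*)$. The inverse function theorem gives (ii). The argument also works for the piecewise averages of the $\psi_j$, since these converge to $\psi_j$ in $L^2$. ∎

### 3.2 Necessary Optimality Conditions

The next proposition adapts the conditions in [4, 5, 6] to our setting.

**Proposition 6.** *Let $(T,u,x)$ be optimal $S$-plans. Then the largest piece length tends to zero. For large $S$, there are uniformly bounded adjoints such that*

*(i) on each piece, $u$ is the mean of $h$,*

*(ii) $|u-h|$ is continuous at the switching times,*

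*(iii) $h\to\bar u$ and $\dot h\to\dot{\bar u}$ uniformly, and $|\ddot h|\le C$ inside the pieces.*

*If instead $(T,u,x)$ are optimal among all processes, then $u=h$ for uniformly bounded adjoints, and $u\to\bar u$ in $C^1$.*

*Proof.* Pieces whose lengths stay bounded away from zero would make $\bar u$ constant on an interval. Hence the mesh tends to zero. The averaged functions $\psi_j$ from Lemma 5 then show that the endpoint is a submersion as a function of the control values.

Keeping $T$ fixed, we obtain a multiplier $p(T)$ such that $J-p(T)\cdot x(T)$ is stationary in the control values and the switching times. Its derivative in the direction of a step function $\psi$ is $\int(u-h)\cdot\psi\,dt$. Its derivative with respect to a switching time is, up to sign, the jump of $\frac12|u-h|^2$. This gives (i) and (ii).

Stationarity in the directions of the averaged $\psi_j$ is a linear system for $p(T)$. It converges to the corresponding nonsingular system for the limit process. Therefore the adjoints converge uniformly, and so $h\to\bar u$ uniformly. By (i), the same holds for $u$. Finally, $\dot h$ and, inside a piece, $\ddot h$ are smooth functions of $(x,p,u)$. This proves (iii). For unrestricted optimal processes, the same argument applies with arbitrary $\psi\in L^2$. ∎

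### 3.3 The Structure of Optimal Plans

**Lemma 7.** *If $(T,u,x)$ are optimal among all processes, then $\limsup S^2E_S(y_S)\le A(0)^3/24$.*

*Proof.* Fix $\eta>0$. Divide $[0,T]$ into $S$ intervals on which $\rho+\eta$ has equal integrals. Their lengths $\tau_i$ are $O(1/S)$. Denote their midpoints by $m_i$, and let $u+v$ be the piecewise average of $u$. Then $\|v\|_*=O(S^{-2})$ and
$$\|v\|^2=\sum_i\frac{\tau_i^3}{12}\big(\rho(m_i)^3+o(1)\big)\le\frac{(A(0)+\eta\bar T)^3+o(1)}{12S^2}.$$
Lemma 5 with $t_S=0$, $\xi=0$ and $h=u$ provides an $S$-plan of cost $V(y_S)+\frac12\|v\|^2+O(S^{-3})$. Now let $\eta\to0$. ∎

The next proposition shows that an optimal plan deviates from the optimal feedback $\mu$ by a sawtooth. We need this pointwise, since MPC may use only a small part of one piece.

**Proposition 8.** *Let $(T,u,x)$ be optimal $S$-plans with $\limsup S^2E_S(y_S)\le A(0)^3/24$.*

*(i) We have $S^2E_S(y_S)\to A(0)^3/24$.*

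*(ii) Let $t_S\to t_0\in[0,\bar T)$, where $\rho(t_0)>0$ and $\bar x(t_0)\in\Omega$. Let $\tau$ be the length of the piece containing $t_S$, and let $\phi\in[0,1)$ be the fraction of it that has elapsed at $t_S$. Then*
$$S\tau\to\frac{A(0)}{\rho(t_0)},\qquad u(t_S)-\mu(x(t_S))=\big(\tfrac12-\phi\big)\,\tau\,\dot{\bar u}(t_0)+o(1/S).$$

*Proof.* Write $A=A(0)$ and $e=\|u-h\|$. Let the pieces have lengths $\tau_i$ and midpoints $m_i$. By Proposition 6, on the $i$-th piece,
$$h(t)-u(t)=\dot h(m_i)(t-m_i)+O(\tau_i^2). \tag{4}$$

*Step 1: the total loss.* Since $h-u$ has mean zero on every piece, $\|h-u\|_*\le(\max\tau_i)^{1/2}e=o(e)$. Lemma 5 with $v=h-u$ gives a process from $y_S$ with control $\hat u=h+\zeta$ such that
$$\|\zeta\|+\|\hat x-x\|_\infty=o(e),\qquad \hat J=V_S(y_S)-\tfrac12e^2+o(e^2). \tag{5}$$
As $\hat J\ge V(y_S)$, we obtain $\frac12e^2\le(1+o(1))E_S(y_S)$.

Let $I$ be a fixed interval that contains $N_I$ pieces. By (4), each piece with $\rho(m_i)\ge\eta$ contributes $(1+o(1))(\tau_i\rho(m_i))^3/12$ to $e^2$. We apply Hölder's inequality to these pieces, let $S\to\infty$, and then let $\eta\to0$. This gives
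$$\liminf\ 12N_I^2\int_I|u-h|^2\,dt\ \ge\ \Big(\int_I\rho\,dt\Big)^3. \tag{6}$$
For $I=[0,\bar T]$, this estimate and the hypothesis prove (i). They also show that
$$12S^2e^2\to A^3,\qquad \hat J=V(y_S)+o(S^{-2}). \tag{7}$$

*Step 2: the number of pieces in an interval.* Fix $t\in(0,\bar T)$ and put $A_1=\int_0^t\rho$. Let $\nu$ be a limit point of $N_{[0,t]}/S$. Applying (6) on both sides of $t$ and using (7), we get
$$\frac{A_1^3}{\nu^2}+\frac{(A-A_1)^3}{(1-\nu)^2}\le A^3 .$$
The left side has minimum $A^3$, attained only at $\nu=A_1/A$. Therefore $N_I/S\to A^{-1}\int_I\rho$ for every interval $I\subset[0,\bar T]$.

*Step 3: the length of a single piece.* Let $I=[t_0-\eta,t_0+\eta]\cap[0,\infty)$, with $\eta$ so small that $\rho>0$ on $I$. By (4), at both ends of a piece meeting $I$ we have
$$|u-h|=\tfrac12|\dot h(m_i)|\,\tau_i\,(1+O(\tau_i)).$$
By Proposition 6(ii), the numbers $|\dot h(m_i)|\tau_i$ of adjacent pieces have ratio $1+O(\tau_i+\tau_{i+1})$. We multiply these ratios and use $|\dot h(m_i)|=|\dot{\bar u}(t_0)|(1+O(\eta))$. It follows that, for large $S$, all pieces meeting $I$ have length $(1+O(\eta))|I|/N_I$. Step 2 and the limit $\eta\to0$ give $S\tau\to A/\rho(t_0)$.

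*Step 4: the adjoint.* For $\xi$ near zero, define
$$W(\xi)=V(x(t_S)+\xi)+p(t_S)\cdot\xi-\int_{t_S}^T\Big(\ell(x,u)-\tfrac12|u-h|^2\Big)dt .$$
Since $\bar x(t_0)\in\Omega$, these functions have uniformly bounded second derivatives. Lemma 5 with $v=h-u$ yields
$$W(\xi)\le C|\xi|^2+o(S^{-2})\qquad\text{uniformly for }|\xi|\le1/S .$$
Put $\hat\xi=\hat x(t_S)-x(t_S)$, which is $o(1/S)$ by (5). By (7), the tail of $\hat u$ from $t_S$ on is optimal up to $o(S^{-2})$. Applying (3) to this tail gives $W(\hat\xi)\ge-o(S^{-2})$.

Now move from $\hat\xi$ by the distance $\eta/S$ in the direction of $\nabla W(\hat\xi)$, where $0<\eta<1$. Taylor's formula gives
$$\frac\eta S\,|\nabla W(\hat\xi)|\le\frac{C\eta^2}{S^2}+o(S^{-2}).$$
Since $\eta$ is arbitrary, $\nabla W(\hat\xi)=o(1/S)$, and hence $\nabla W(0)=o(1/S)$. This implies $h(t_S)=\mu(x(t_S))+o(1/S)$. Together with (4), it proves (ii). ∎

**Corollary 9.** *Let $x^0$ be regular, and let $A_0$ be the infimum of $A(0)$ over all optimal processes from $x^0$. Then $S^2E_S(x^0)\to A_0^3/24>0$.*

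*Proof.* Lemma 7, applied to constant sequences, gives $\limsup S^2E_S(x^0)\le A_0^3/24$. By Lemma 2, every subsequence of optimal $S$-plans has a further subsequence that converges to a regular process. Along it, Proposition 8(i) gives the limit $A(0)^3/24$, where $A(0)>0$. As $A(0)\ge A_0$, we conclude that $A(0)=A_0$. ∎

## 4 Model Predictive Control with a Switching Budget

We consider the scheme of [8], but allow the sampling periods to depend on any information.

**Algorithm 10.** Set $k=0$, $s_0=0$ and $x_0=x^0$.

1. If $x_k=0$, stop. Otherwise, choose any optimal $S$-plan from $x_k$. Let $T_k$ be its final time and $\tau_k$ the length of its first piece.
2. Choose $\delta_k\in(0,T_k]$ and apply the plan for the time $\delta_k$. Call the resulting state $x_{k+1}$.
3. Set $s_{k+1}=s_k+\delta_k$, increment $k$ and return to Step 1.

We only consider runs that stop or satisfy $x_k\to0$. The tail of an $S$-plan is an $S$-plan, so
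$$V_S(x_{k+1})\le V_S(x_k)-\int_{s_k}^{s_{k+1}}\ell\,dt. \tag{8}$$
In particular, the algorithm stops if $\delta_k\ge\min\{\delta,T_k\}$ for some $\delta>0$. The closed loop is itself a process, and its cost $J_S^{\rm MPC}$ is at most $V_S(x^0)$. Thus the *closed-loop loss*
$$D_S=J_S^{\rm MPC}-V(x^0)$$
lies between $0$ and $E_S(x^0)$.

### 4.1 Free Final Time

**Theorem 11.** *In the setting of Section 2, let $x^0$ be regular. For each large $S$, consider any run of Algorithm 10. Then the following holds as $S\to\infty$.*

*(a) For all choices of the sampling periods, $\liminf D_S/E_S(x^0)\ge\frac14$.*

*(b) Let $\theta\in(0,1]$ and $\delta_k=\min\{T_k,\max\{\theta\tau_k,S^{-2}\}\}$. Then $D_S/E_S(x^0)\to\kappa(\theta)$, with $\kappa$ from (1). In particular, $\theta=3/4$ attains the bound in (a).*

*(c) If $S\sup_k\delta_k\to0$, then $D_S/E_S(x^0)\to1$.*

The term $S^{-2}$ in (b) only ensures that the algorithm stops.

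*Proof.* Let $(u^{\rm cl},x^{\rm cl})$ be the closed loop. Its cost tends to $V(x^0)$. By Lemma 2, it suffices to treat subsequences along which it converges to an optimal process $(\bar T,\bar u,\bar x)$. Put
$$w(t)=\tfrac18A(t)^2\rho(t)=-\tfrac{d}{dt}\tfrac1{24}A(t)^3,\qquad \Phi(t)=\int_0^t\ell(x^{\rm cl},u^{\rm cl})\,ds+V(x^{\rm cl}(t))-V(x^0).$$
The function $\Phi$ is nondecreasing and runs from $0$ to $D_S$. For sampling instants $a<b$, inequality (8) gives
$$\Phi(b)-\Phi(a)\le E_S(x^{\rm cl}(a))-E_S(x^{\rm cl}(b)),\qquad D_S-\Phi(a)\le E_S(x^{\rm cl}(a)). \tag{9}$$

*Step 1: Proposition 8 applies to the plans in use.* Let $a_S\to a\in(0,\bar T)$ be sampling instants and $y_S=x^{\rm cl}(a_S)$. The function $V$ is continuous at $\bar x(a)$, and the tail is the only optimal process from there. By Lemma 2, optimal processes from $y_S$ converge to this tail. Lemma 7 gives $\limsup S^2E_S(y_S)\le A(a)^3/24$. By Lemma 2 again, the plans chosen at $a_S$ converge to the tail as well. Hence Proposition 8 applies to them, and
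$$S^2E_S(x^{\rm cl}(a_S))\to A(a)^3/24. \tag{10}$$

Next, let $a_S\to0$, and suppose that the plan chosen at $a_S$ is applied for a time bounded away from zero. By (8) and Lemma 2, every subsequence of these plans has a limit point that is optimal from $x^0$. Its control agrees with $\bar u$ on an initial interval, so it equals $\bar u$. Moreover, $E_S(y_S)\le E_S(x^0)$ by (9), and $A_0\le A(0)$. So Proposition 8 applies in this case, too.

*Step 2: the loss rate.* Call a compact interval $I\subset(0,\bar T)$ *good* if $\rho>0$ on $I$. For $t\in I$, let $a(t)$ be the last sampling instant not after $t$. Let $\phi(t)$ be the elapsed fraction of the current piece of the current plan. Then (2) and Proposition 8(ii) give
$$S^2\dot\Phi(t)=\tfrac18A(a(t))^2\rho(t)\,\big(1-2\phi(t)\big)^2+o(1), \tag{11}$$
and the length of the current piece lies between $1/(CS)$ and $C/S$.

Both statements hold uniformly on $I$. Indeed, from any sequence $t_S\in I$ we can extract a subsequence along which $t_S$ and $a(t_S)$ converge, and Step 1 covers that subsequence.

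Cut the time axis at all sampling instants and all switching times. We call the resulting intervals *teeth*. On each tooth, $\phi$ increases linearly from $0$ to some $r\in(0,1]$. The mean of $(1-2\phi)^2$ over the tooth is therefore
$$\frac1r\int_0^r(1-2\phi)^2\,d\phi=\kappa(r)\ge\frac14 . \tag{12}$$

*Step 3: proof of (a).* We have $A(a(t))\ge A(t)$, and the teeth meeting $I$ have length $O(1/S)$. Since $w$ is continuous, (11) and (12) imply
$$\liminf S^2\int_I\dot\Phi\,dt\ge\frac14\int_Iw\,dt .$$
Finite disjoint unions of good intervals exhaust $(0,\bar T)$ up to finitely many points. As $\Phi$ is nondecreasing, we get $\liminf S^2D_S\ge\frac14A(0)^3/24$. Corollary 9 now gives (a).

*Step 4: proof of (b) and (c).* In both cases $\sup_k\delta_k\to0$. In case (b), this holds because $u^{\rm cl}$ is constant on every step longer than $S^{-2}$, while $\bar u$ is constant on no interval. Thus $a(t)\to t$ uniformly.

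For large $S$, all teeth in a good interval $I$ have $r=\theta$ in case (b). In case (c), they have $r\to0$ uniformly. Put $\kappa_*=\kappa(\theta)$ and $\kappa_*=1$, respectively. Then
$$S^2\int_I\dot\Phi\,dt\to\kappa_*\int_Iw\,dt .$$

It remains to bound the loss outside a finite union of good intervals. Enclose each complementary interval between sampling instants that converge to its endpoints. For the last one, use the final time as the right endpoint. By (9), (10) and Corollary 9, the increase of $S^2\Phi$ on such an interval is asymptotically at most the integral of $w$ over it. The sum of these integrals can be made arbitrarily small. Hence $S^2D_S\to\kappa_*A(0)^3/24$.

Finally, (9) and (10) give $A(b)\le A_0$ for every $b\in(0,\bar T)$. Thus $A(0)=A_0$, and Corollary 9 completes the proof. ∎

### 4.2 Finite Libraries and Chattering

Part (c) has a simple explanation: a first trim can be prolonged backwards in time without using another switch. This gives an estimate for every $S$ and every library, provided that the value function is Lipschitz.

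**Proposition 12.** *Fix $S$ and restrict the control values to a compact set, for instance a finite library. Assume that the corresponding $V_S$ is Lipschitz near a compact set $K$. Then there are $C,\bar\delta>0$ with the following property. If a run has $\delta_k\le\delta\le\bar\delta$, stays in $K$ on $[0,s_N]$ and has $x_N\ne0$, then*
$$0\le V_S(x^0)-V_S(x_N)-\int_0^{s_N}\ell\,dt\le C\,\delta\,\operatorname{Var}_{[0,s_N]}(u^{\rm cl}).$$

*Proof.* The first inequality follows from (8). Let $v=u^{\rm cl}(s_{k+1})$ be the first value of the plan chosen at $x_{k+1}$. Prolonging its first piece backwards by $\delta_k$ gives an $S$-plan from some state $y$. By Gronwall's lemma, the added arc differs from the closed loop on $[s_k,s_{k+1}]$, in state and in cost, by at most
$$C\int_{s_k}^{s_{k+1}}|u^{\rm cl}-v|\,dt\le C\delta\operatorname{Var}_{[s_k,s_{k+1}]}(u^{\rm cl}).$$
Since $V_S(x_k)\le V_S(y)+C|x_k-y|$, the gap in (8) obeys a bound of the same form. Summing over $k$ proves the claim. ∎

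Under these assumptions, a gain that persists as $\delta\to0$ requires at least of the order of $1/\delta$ switches in the closed loop.

### 4.3 Energy Minimization for the Mobile Robot

We now turn to the scheme of [8, Section 4.1] with stage cost $|u|^2$ and without state or control constraints. The horizon $T$ is fixed, and the sampling period is $\lambda T$ with $0<\lambda<1$. The symbols $V$ and $V_S$ keep their meaning from Example 1.

By the Cauchy–Schwarz inequality, the optimal controls are the shortest $S$-plans traversed at constant speed. This is the uniform control effort found in [8]. The optimal energy is $V_S^2/T$. Hence the closed-loop path is a run of Algorithm 10 with $\delta_k=\lambda L_k$, where $L_k=V_S(x_k)$, and its energy is $\frac\lambda T\sum_kL_k^2$.

Without a switching budget, the closed-loop energy is $V(x^0)^2/((2-\lambda)T)$. The factor $1/(2-\lambda)$ is due to the receding horizon. To separate it from the effect of the budget, we compare the energies with and without a budget. In open and closed loop, the respective ratios are
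$$Q^{\rm ol}_S=\frac{L_0^2}{V(x^0)^2},\qquad Q^{\rm cl}_S=\frac{\lambda(2-\lambda)\sum_kL_k^2}{V(x^0)^2}.$$

The length saved by replanning after step $k$ is $G_k=(1-\lambda)L_k-L_{k+1}\ge0$. The total saving is
$$G=\sum_kG_k=L_0-\lambda\sum_kL_k=E_S(x^0)-D_S .$$
Summing the inequalities $0\le(1-\lambda)^2L_k^2-L_{k+1}^2\le2L_0G_k$ yields
$$\Big(1-\frac{2G}{L_0}\Big)Q_S^{\rm ol}\le Q_S^{\rm cl}\le Q_S^{\rm ol}. \tag{13}$$

**Corollary 13.** *Let $x^0$ lie on neither the $x_1$-axis nor the $x_3$-axis. For arbitrary $\lambda=\lambda_S\in(0,1)$,*
$$\liminf_{S\to\infty}\frac{Q_S^{\rm cl}-1}{Q_S^{\rm ol}-1}\ge\frac14 .$$
*If $S\lambda_S\to0$, the quotient tends to $1$.*

*Proof.* By (13),
$$0\le\frac{Q_S^{\rm ol}-Q_S^{\rm cl}}{Q_S^{\rm ol}-1}\le\frac{2L_0}{L_0+V(x^0)}\Big(1-\frac{D_S}{E_S(x^0)}\Big).$$
Since $L_0\to V(x^0)$, the claims follow from Proposition 4 and Theorem 11. ∎

We do not claim that $1/4$ is sharp for a fixed horizon. Near the origin, however, the fast-sampling limit can be computed for every $S\ge3$.

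**Theorem 14.** *Fix $S\ge3$. For the scheme of this subsection, with any choice among optimal plans,*
$$\lim_{\lambda\to0}\ \limsup_{x^0\to0}\ \Big|\frac{Q_S^{\rm cl}}{Q_S^{\rm ol}}-1\Big|=0 .$$
*For parallel parking from $x^0=(0,\varepsilon,0)^\top$,*
$$\lim_{\lambda\to0}\ \limsup_{\varepsilon\to0}\ \Big|Q_S^{\rm cl}-\frac S\pi\tan\frac\pi S\Big|=0 .$$

*Proof.* We use a chart from the classical kinematic mapping of Blaschke and Grünwald, see [3]. For $|x_3|<\pi$, put
$$\sigma=\tan(x_3/2),\qquad P=(x_1+\sigma x_2,\ 2\sigma),\qquad Z=x_2-\sigma x_1 .$$
Differentiation along the dynamics gives
$$\dot Z=\tfrac12(P_2\dot P_1-P_1\dot P_2),\qquad u_1=\dot P_1-\tfrac12x_2\dot P_2,\qquad u_2=\frac{\dot P_2}{1+\sigma^2}. \tag{14}$$

In this chart, trims are straight segments in the $P$-plane. For $u_2=0$, the coordinate $P_2$ is constant. For $u_2\ne0$, we have $x_1+ix_2=b-i(u_1/u_2)e^{ix_3}$ with a constant $b\in\mathbb C$. Hence
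$$P_1+iZ=(x_1+ix_2)(1-i\sigma)=b(1-i\sigma)-i(u_1/u_2)(1+i\sigma)$$
is affine in $P_2$. Conversely, every segment is traced by a trim, since $u\mapsto\dot P$ is invertible.

By (14), the robot length of a short path ending at the origin is $1+o(1)$ times the Euclidean length of its $P$-curve. Thus $V_S=(1+o(1))\Lambda(P,Z)$ near the origin, where $\Lambda$ is the value function of the polygon problem in the appendix.

Fix $\lambda$ and let $x^0\to0$. Rescale $P$ by $1/L_0$ and $Z$ by $1/L_0^2$. For each $k$, the rescaled plans have bounded vertices. As $\Lambda$ is continuous, their limit points are shortest polygons. By a diagonal argument, along a subsequence the rescaled states converge, for every $k$, to those of a run of the polygon scheme.

Since $L_k\le(1-\lambda)^kL_0$, the quantity $G/L_0=1-\lambda\sum_kL_k/L_0$ converges to its counterpart for that run. Proposition 15 and (13) now prove the first claim.

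For parallel parking, $P=0$ and $Z=\varepsilon$. The $P$-curve is then closed and encloses the area $|\varepsilon|$. The isoperimetric inequalities for curves and for polygons give
$$V(x^0)^2\sim4\pi|\varepsilon|,\qquad V_S(x^0)^2\sim4S\tan(\pi/S)\,|\varepsilon| .$$
Thus $Q_S^{\rm ol}\to\frac S\pi\tan\frac\pi S$, which proves the second claim. ∎

The limiting excess energy for parallel parking is as follows.

| Trims per plan $S$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Excess over unrestricted MPC | 65.4% | 27.3% | 15.6% | 10.3% |

## 5 Conclusions

The Lyapunov argument of [8] shows that the closed loop is no worse than its first plan. For the systems of Section 2, regular initial states and many trims, this guarantee is asymptotically exact under fast sampling. The best sampling rule reduces the loss by a factor of four, and no rule changes its order $S^{-2}$. For the mobile robot near the origin, the first conclusion holds for every $S\ge3$.

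These results assume that all control values are available and that all switching times are optimized. For finite libraries, we have only the conditional estimate of Proposition 12. It remains open how much chattering between the trims of a coarse library can recover.

## Appendix: Replanning with Polygons

Fix $S\ge3$. Let $\Lambda(P,Z)$ be the least Euclidean length of a polygon with at most $S$ sides that steers $(P,Z)$ to $(0,0)$ under the first equation in (14). The condition on $Z$ prescribes the signed area between the polygon and its chord. Note that $\Lambda(aP,a^2Z)=a\Lambda(P,Z)$ for $a>0$.

The *polygon scheme* repeatedly follows the fraction $\lambda$ of a shortest polygon. We define $L_k$, $G_k$ and $G$ as in Section 4.3, with $\Lambda$ in place of $V_S$.

**Proposition 15.** *As $\lambda\to0$, we have $G/L_0\to0$, uniformly over all nonzero initial states and all runs of the polygon scheme.*

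*Proof.* We use the classical polygonal form of Dido's theorem. Among polygons with at most $S$ sides, length $L$ and chord length $c<L$, the largest signed area is attained exactly by $S$ equal consecutive chords of a circle that go around it at most once. If the circle has radius $R$ and each side subtends the angle $2\psi\in(0,2\pi/S]$, then
$$L=2SR\sin\psi,\qquad c=2R\sin S\psi,\qquad |Z|=\tfrac12R^2(S\sin2\psi-\sin2S\psi).$$
Differentiating gives
$$d|Z|=R\cos\psi\,dL-R\cos S\psi\,dc .$$
So the maximal area increases strictly with $L$. These polygons are therefore exactly the shortest ones for $Z\neq0$. For $Z=0$, the shortest polygon is a segment, and we set $\psi=0$.

It follows that $\Lambda$ is continuous and, with $c=|P|$,
$$d\Lambda=\frac{2S\tan\psi}{\Lambda}\,d|Z|+\frac{\cos S\psi}{\cos\psi}\,dc .$$
The first coefficient vanishes at $Z=0$. Hence $\Lambda$ is $C^1$ on $\{P\ne0\}$.

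Move at unit speed in a direction that makes the angle $\alpha$ with $-P$, measured towards the side on which the polygon lies. Then $\dot c=-\cos\alpha$ and $\frac d{dt}|Z|=-\frac c2\sin\alpha$, so
$$\dot\Lambda=-\frac{\cos(S\psi-\alpha)}{\cos\psi}\ge-2 . \tag{15}$$
By continuity, (15) also holds for $Z=0$. Let $\lambda\le1/S$, so that each step stays on the first side. Then (15) gives $G_k\le\lambda L_k$.

The first side has $\alpha=(S-1)\psi$. Thus $\dot\Lambda=-1$ at the start of every step with $P\neq0$. Fix a small $r_*>0$, and let $r_k$ be the value of $|P|/\Lambda$ at the start of step $k$. By homogeneity and uniform continuity of $d\Lambda$ on compact sets,
$$G_k\le\omega(\lambda)\,\lambda L_k\qquad\text{whenever }r_k\ge r_*/2,$$
where $\omega(\lambda)\to0$ as $\lambda\to0$.

It remains to count the other steps. As $r_k\to0$, the angle $(S-1)\psi$ tends to $\pi-\pi/S\ge2\pi/3$. So, if $r_*$ is small and $r_k\le r_*$, the step increases $|P|$ by at least $\lambda L_k/4$. This also holds for $P=0$. Since $L_{k+1}\le L_k$, we get $r_{k+1}\ge r_k+\lambda/4$.

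Every step satisfies $r_{k+1}\ge r_k-\lambda$. For $\lambda\le r_*/2$, the inequality $r_k\ge r_*/2$ therefore persists once it holds, and it fails for at most $2r_*/\lambda+1$ steps. Using $\lambda\sum_kL_k\le L_0$, we obtain
$$G/L_0\le2r_*+\lambda+\omega(\lambda).$$
Let first $\lambda\to0$ and then $r_*\to0$. ∎
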